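\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cO}{\mathcal{O}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cU}{\mathcal{U}}\newcommand{\fm}{\mathfrak{m}}
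\newcommand{\Ranexp}{\mathbb{R}_{\mathrm{an,exp}}}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\eh}{eh}
\DeclareMathOperator{\lev}{level}\DeclareMathOperator{\intr}{int}\DeclareMathOperator{\prox}{prox}

\title{A Polylogarithmic ADMM-based Interior Point Method for\\ Exponential, Power and Entropy Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADMM-based interior point method (ABIP) follows the central path of a self-dual embedding with a single matrix factorization. Deng et al.\ (2022) bounded its number of ADMM iterations on conic programs by $\cO(\epsilon^{-1}\log(1/\epsilon))$. Published logarithmic bounds for such splitting methods rest on error bounds, whereas a problem over the exponential cone need not even have a H\"older error bound. We keep the ADMM step, change the schedule of the barrier parameter, and return a linear combination of the iterates with weights that do not depend on the data. First, we prove that $\cO(\log^2(1/\epsilon))$ iterations suffice whenever the barrier is built from sums, products, logarithms and real powers of scalars or matrices. This covers all products of linear, second-order, semidefinite, exponential, power and quantum relative entropy cones. Second, we obtain a polylogarithmic bound for every barrier definable in $\Ranexp$. Neither result assumes strict complementarity, a Slater point, or feasibility. Finally, we give a fixed exponential cone problem on which the original double loop needs polynomially many iterations in $1/\epsilon$ to reach the same accuracy. Our bounds hold in exact arithmetic, with constants that depend on the instance.
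\end{abstract}

\noindent{\bf Keywords:} Conic optimization; ADMM; Interior point method; Exponential cone; Extrapolation; Iteration complexity

\section{Introduction}
We study the pair of conic programs
\begin{equation}\label{eq:PD}
\text{(P)}\ \ \min\{\bc^T\bx:\bA\bx=\bb,\ \bx\in\cK\},\qquad
\text{(D)}\ \ \max\{\bb^T\by:\bA^T\by+\bs=\bc,\ \bs\in\cK^*\},
\end{equation}
where $\bA\in\mathbb{R}^{m\times n}$ has full row rank and $\cK$ is a proper cone with a logarithmically homogeneous self-concordant barrier $F$. Exponential, power and entropy cones bring geometric programming, logistic regression and many problems of quantum information into this format.

An interior point method (IPM) reaches accuracy $\epsilon$ in a number of steps proportional to $\log(1/\epsilon)$, but every step involves a new linear system \citep{NN}. Splitting methods such as SCS \citep{SCS} apply the alternating direction method of multipliers (ADMM) to the homogeneous self-dual (HSD) embedding and factor one matrix only. The method ABIP of \citet{Lin} combines the two approaches for linear programs by applying ADMM to barrier subproblems. \citet[Theorem~2]{Deng} extend it to conic programs. They bound the number of ADMM iterations needed to bring the barrier parameter below $\epsilon$ by $\cO(\kappa_A^2\|\bQ\|^2\epsilon^{-1}\log(1/\epsilon))$, where $\kappa_A$ is a condition number of $\bA$, $\bQ$ is the matrix of the embedding, and further constants of the instance are hidden.

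Two kinds of improvement are known for related methods. Halpern's iteration brings a fixed-point residual below $\epsilon$ in $\cO(1/\epsilon)$ steps \citep{Lieder}, and \citet{Chen} show that no linear-span acceleration of linearized ADMM does better uniformly in the data. Faster rates depend on the geometry of the instance. \citet{XF} express them through primal-dual level sets. \citet{KJY} and \citet{DLY} prove local linear convergence at strictly complementary solutions, and \citet{DY} prove global linear convergence on semidefinite programs that have such a solution. The exponential cone is a hard case for arguments based on error bounds, because the best error bound can be logarithmic \citep{LLP}. We know of no published bound better than $\epsilon^{-1+o(1)}$ for a splitting method with a fixed metric that holds on every exponential cone program.

Our approach is extrapolation, which was applied to barrier trajectories by \citet{FM} and to smoothed first-order methods by \citet{Bach}. The closest precedent is the power series endgame of \citet{MSW}. It relies on a Puiseux expansion, which semidefinite central paths possess \citep{BM}. Central paths of exponential cone programs can converge like $1/\log(1/\mu)$, and then no such expansion exists.

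\paragraph{Contributions.}
First, we reduce the bound of \citet{Deng} to $\cO(\log^2(1/\epsilon))$ for the log-power barriers defined in Section~\ref{sec:main} (Theorem~\ref{thm:main}). We use the same ADMM step, the same factorization and a stricter termination criterion. The main point is that, after a suitable change of parameter, the central path extends to a bounded holomorphic function on a half-plane. The ADMM iterates then lie exponentially close to another such function, which can be evaluated far beyond the parameters visited.

Second, we obtain a polylogarithmic bound for all barriers definable in $\Ranexp$ (Theorem~\ref{thm:def}). Third, we show that the original double loop cannot meet our termination criterion at either rate (Proposition~\ref{prop:lower}).

These results describe each fixed instance as $\epsilon\to0$. The constants are not explicit and can be very large, and we do not improve the bound for barriers outside these classes. Where a linear rate is already known, it is better than ours. Newton-type methods, including those with Krylov inner solvers, also depend better on $\epsilon$. Our question is what the ADMM step alone can achieve.

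\paragraph{Organizing the paper.}
Section~\ref{sec:main} develops and analyzes the method for log-power barriers. Section~\ref{sec:def} treats definable barriers. The proofs that use o-minimal geometry are in the appendices.

\paragraph{Notation and terminology.}
Norms are Euclidean, also on complex spaces. We write $\log_k$ for the $k$-fold iterated logarithm. The plain letters $c,C$ denote positive constants that may depend on the instance and change between occurrences. They never depend on $\epsilon\in(0,1/2]$. Throughout, $L=\lceil\log(1/\epsilon)\rceil+1$.

\section{ABIP for log-power barriers}\label{sec:main}

\paragraph{Motivating problems.}
The \emph{log-power functions} form the smallest algebra of functions on $\intr\cK$ that contains the affine functions and has the following property. If a square matrix $\bM(\bx)$ has log-power entries and positive real eigenvalues for all $\bx\in\intr\cK$, then the entries of $\log\bM(\bx)$ and of $\bM(\bx)^\alpha$, $\alpha\in\mathbb{R}$, are log-power functions. Matrices of size one are allowed.

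The class contains the usual barriers of the linear, second-order and semidefinite cones. It also contains
\begin{align}
&-\log\big(x_2\log(x_1/x_2)-x_3\big)-\log x_1-\log x_2,\label{eq:expbar}\\
&-\log\big(x_1^{2\alpha}x_2^{2-2\alpha}-x_3^2\big)-(1-\alpha)\log x_1-\alpha\log x_2,\notag\\
&-\log\big(t-\operatorname{tr}\bX(\log\bX-\log\bY)\big)-\log\det\bX-\log\det\bY.\notag
\end{align}
These are the barriers of the exponential and power cones \citep{Chares} and of the quantum relative entropy cone \citep{FS}. Sums give barriers for products of cones. The class is closed under differentiation, because the derivative of a matrix function $f$ at $\bM$ in the direction $\mathbf{E}$ is the upper right block of $f\left(\begin{smallmatrix}\bM&\mathbf{E}\\ \bzero&\bM\end{smallmatrix}\right)$ \citep[Chapter~3]{Higham}.

\paragraph{The HSD embedding.}
Fix $\bx^0\in\intr\cK$ and take $\bs^0=-\nabla F(\bx^0)$, $\by^0=\bzero$. With $\br_p=\bb-\bA\bx^0$, $\br_d=\bs^0-\bc$ and $r_g=1+\bc^T\bx^0$, the embedding of \citet{Deng} uses
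\[
\bQ=\begin{bmatrix}\bzero&\bA&-\bb&\br_p\\-\bA^T&\bzero&\bc&\br_d\\ \bb^T&-\bc^T&0&r_g\\-\br_p^T&-\br_d^T&-r_g&0\end{bmatrix},\qquad
\bu=\begin{bmatrix}\by\\\bx\\\tau\\\theta\end{bmatrix},\qquad
\bv=\begin{bmatrix}\br\\\bs\\\kappa\\\xi\end{bmatrix}.
\]
From now on $\bx$ and $\bs$ include $\tau$ and $\kappa$ as last entries. Accordingly, we append $1$ to $\bx^0$ and $\bs^0$, and replace $\cK$ by $\cK\times\mathbb{R}_+$ and $F$ by $F-\log\tau$. Let $\nu$ be the parameter of this barrier. The embedding minimizes $\nu\theta$ subject to $\bQ\bu=\bv=(\bzero,\bs,-\nu)$, $\bx\in\cK$ and $\bs\in\cK^*$. The point $\bu^0=(\bzero,\bx^0,1)$ satisfies $\bQ\bu^0=(\bzero,\bs^0,-\nu)$. Consequently,
\begin{equation}\label{eq:inj}
\bQ\bu=\bzero\ \text{ and }\ \bx=\bzero\quad\Longrightarrow\quad\bu=\bzero.
\end{equation}
Indeed, skew-symmetry gives $0=(\bu^0)^T\bQ\bu=\nu\theta$, and then $\bA^T\by=\bzero$.

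We use the following standard facts \citep{NN}. Let $F_*$ be the conjugate barrier on $\cK^*$. The equations $\bs=-\mu\nabla F(\bx)$ and $\bx=-\mu\nabla F_*(\bs)$ are equivalent, and they imply $\bx^T\bs=\nu\mu$ and $\mu^2\nabla^2F(\bx)\nabla^2F_*(\bs)=\bI$. If $\bh^T\nabla^2F(\bx)\bh\le1$, then $\bx\pm\bh\in\cK$. In that case $2\|\bh\|\le\|\bx+\bh\|+\|\bx-\bh\|\le C(\bs^0)^T\bx$. The same holds for $F_*$, so
\begin{equation}\label{eq:hess}
\nabla^2F(\bx)\succeq c\|\bx\|^{-2}\bI,\qquad \nabla^2F_*(\bs)\succeq c\|\bs\|^{-2}\bI.
\end{equation}

\subsection{Algorithmic development}
Only the ratio of the barrier parameter to the ADMM penalty enters ABIP, so we set the penalty to one. Let $B_\mu(\bu)=\nu\theta+\mu F(\bx)$. The ADMM step of \citet{Deng} is
\begin{equation}\label{eq:admm}
\tilde\bu=(\bI+\bQ)^{-1}(\bu+\bv),\qquad \bu^+=\prox_{B_\mu}(\tilde\bu-\bv),\qquad \bv^+=\bv-\tilde\bu+\bu^+.
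\end{equation}
Call $(\bu,\bv)$ a \emph{$\mu$-pair} if $\bx\in\intr\cK$ and $\bv=-\nabla B_\mu(\bu)=(\bzero,-\mu\nabla F(\bx),-\nu)$. Every vector $\bz$ equals $\bu-\bv$ for exactly one $\mu$-pair, namely the one with $\bu=\prox_{B_\mu}(\bz)$. Starting from a $\mu$-pair, the step \eqref{eq:admm} sends $\bz$ to
\begin{equation}\label{eq:T}
T_\mu(\bz)=\bz+(\bI+\bQ)^{-1}(\bv-\bQ\bu)=\tfrac12\big(\bz+\mathbf{U}(\bu+\bv)\big),
\end{equation}
where $\mathbf{U}=2(\bI+\bQ)^{-1}-\bI$ is orthogonal. One evaluation of $T_\mu$ is one ADMM iteration.

\paragraph{Termination criteria.}
An \emph{$\epsilon$-solution} is a $\mu$-pair with
\begin{equation}\label{eq:stop}
\mu<\epsilon\qquad\text{and}\qquad\|\bQ\bu-\bv\|\le\mu^2.
\end{equation}
This implies both the criterion $\|\bQ\bu-\bv\|^2\le\mu$ of \citet{Deng} and the criterion $\|\bQ\bu-\bv\|^2\le\mu^3$ of \citet{Lin}. We count a test of \eqref{eq:stop} as one iteration.

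\paragraph{Outer loop.}
Fix an enumeration of the triples $(k,K,\sigma)$ of positive integers with $\log_k\sigma\ge1$. The outer loop tries them in turn. A triple defines the parametrization
\begin{equation}\label{eq:mu}
\mu(w)=e^{-\psi_k(w)},\qquad\psi_k(w)=w+\frac{w}{\log_kw}.
\end{equation}
Note that $e^{-2w}\le\mu(w)\le e^{-w}$ for $w\ge\sigma$.

\paragraph{Inner loop.}
Let $N=2L^2$. Start from $\bz_0=\bzero$ and $w_0=\sigma+1$, and perform
\begin{equation}\label{eq:inner}
\bz_{i+1}=T_{\mu(w_i)}(\bz_i),\qquad w_{i+1}=w_i+\mu(w_i)^K/N
\end{equation}
until $w_i\ge\sigma+3$. This takes at most $1+2Ne^{2K(\sigma+3)}$ iterations.

\paragraph{Extrapolation.}
For $j=0,\dots,N$, let $i_j$ be the first index with $w_{i_j}\ge\sigma+2+j/N$, and put $t_j=w_{i_j}-\sigma$. With $\Lambda=L-\sigma$, define
\begin{equation}\label{eq:weights}
\Pi(t)=\prod_{j=0}^N\frac{t-t_j}{t+t_j},\qquad
\alpha_j=\frac{\Pi(\Lambda)}{\Pi'(t_j)}\cdot\frac{2\Lambda}{\Lambda^2-t_j^2},\qquad
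\hat\bz=\sum_{j=0}^N\alpha_j\bz_{i_j}.
\end{equation}
The numbers $w_i$ and $\alpha_j$ depend only on $\epsilon$ and the triple. They can be computed in advance, so $\hat\bz$ is accumulated in one extra vector.

\begin{algorithm}[ht]
\caption{ABIP with extrapolation}\label{alg}
Factor $\bI+\bQ$\;
\For{each triple $(k,K,\sigma)$ in the fixed enumeration}{
\If{$L\ge\sigma+8$}{
Run \eqref{eq:inner} and form $\hat\bz$ by \eqref{eq:weights}\;
Compute the $\mu(L)$-pair of $\hat\bz$, and return it if it satisfies \eqref{eq:stop}\;}}
\end{algorithm}

As a safeguard, we alternate the steps of Algorithm~\ref{alg} with steps of the plain iteration $\bz\leftarrow T_{\epsilon/2}(\bz)$, started at $\bzero$. We stop as soon as either process produces an $\epsilon$-solution.

\subsection{Convergence analysis}
We first establish contraction of the ADMM map and the basic properties of the central path. We then pass to complex parameters and construct a holomorphic curve that the iterates follow. An interpolation estimate completes the analysis. Only Propositions~\ref{prop:cont} and~\ref{prop:curve} need a log-power barrier.

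The first proposition is a two-point version of the linear convergence estimate of \citet{Deng}.

\begin{proposition}\label{prop:contr}
The map $T_\mu$ and the map from $\bz$ to its $\mu$-pair are nonexpansive. For every $R>0$ there is $\Gamma>0$ such that
\[
\|T_\mu(\bz)-T_\mu(\bz')\|\le e^{-\mu/\Gamma}\|\bz-\bz'\|\qquad\text{for all }\mu\in(0,1]\text{ and }\|\bz\|,\|\bz'\|\le R.
\]
\end{proposition}
\begin{proof}
Let $\Delta$ denote differences between the two points, and let $\bz^+=T_\mu(\bz)$. Convexity of $F$ gives $g:=-\Delta\bu^T\Delta\bv=-\Delta\bx^T\Delta\bs\ge0$. Expanding $\|\Delta\bz\|^2$, and applying the parallelogram law to \eqref{eq:T}, we obtain
\[
\|\Delta\bz\|^2=\|\Delta\bu\|^2+\|\Delta\bv\|^2+2g=\|\Delta\bz^+\|^2+\|\Delta\bz^+-\Delta\bz\|^2+2g.
\]
This proves nonexpansiveness. Comparison with the $\mu$-pair that has $\bu=(\bzero,\sqrt\mu\,\bx^0,0)$ shows that the pairs with $\|\bz\|\le R$ are bounded uniformly in $\mu\le1$. Integrating \eqref{eq:hess} along segments gives $g\ge c\mu(\|\Delta\bx\|^2+\|\Delta\bs\|^2)$.

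We have $\Delta\bv=(\bzero,\Delta\bs,0)$ and $\Delta\bz^+-\Delta\bz=(\bI+\bQ)^{-1}(\Delta\bv-\bQ\Delta\bu)$. By \eqref{eq:inj}, the linear map $(\Delta\bu,\Delta\bs)\mapsto(\Delta\bx,\Delta\bs,\Delta\bz^+-\Delta\bz)$ is injective. Hence $\|\Delta\bz^+-\Delta\bz\|^2+2g\ge c\mu\|\Delta\bz\|^2$, which proves the contraction.
\end{proof}

\begin{proposition}\label{prop:path}
For each $\mu\in(0,1]$ there is exactly one $\mu$-pair $(\bu_\mu,\bv_\mu)$ with $\bQ\bu_\mu=\bv_\mu$. These pairs are bounded, $\theta_\mu=\mu$, and $\nabla^2F(\bx_\mu)\preceq C\mu^{-2}\bI$. The matrix $\bJ_\mu=\bQ+\nabla^2B_\mu(\bu_\mu)$ is nonsingular. With $\bz_\mu=\bu_\mu-\bv_\mu$, every $\mu$-pair satisfies
\begin{equation}\label{eq:res}
c\mu\min\{1,\|\bz-\bz_\mu\|\}\le\|\bQ\bu-\bv\|\le(1+\|\bQ\|)\|\bz-\bz_\mu\|.
\end{equation}
\end{proposition}
\begin{proof}
Such pairs correspond to fixed points of $T_\mu$, so Proposition~\ref{prop:contr} gives uniqueness. Multiplying $\bQ\bu=\bv$ by $\bu^T$ and by $(\bu^0)^T$ gives $\theta=\mu$ and $(\bs^0)^T\bx+(\bx^0)^T\bs=\nu(1+\mu)$. Thus $\bx$ and $\bs$ are bounded, and so is $\by$ because $\bA$ has full row rank. The Hessian bound follows from \eqref{eq:hess} for $F_*$.

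If $\bJ_\mu\bh=\bzero$, then $\bh^T\bJ_\mu\bh=0$ forces the $\bx$-block of $\bh$ to vanish, and \eqref{eq:inj} gives $\bh=\bzero$. The set of $\mu\in(0,1]$ for which the pair exists contains $1$. It is relatively open by the implicit function theorem. It is relatively closed because $\bx_\mu$ and $\mu\nabla F(\bx_\mu)$ are bounded. This proves existence.

The upper bound in \eqref{eq:res} follows from nonexpansiveness. For the lower bound, let $t=\min\{1,\|\bz-\bz_\mu\|\}$, and let $\bz'$ be the point of the segment $[\bz_\mu,\bz]$ at distance $t$ from $\bz_\mu$. Then $\|T_\mu(\bz)-\bz_\mu\|\le\|\bz-\bz'\|+e^{-\mu/\Gamma}t$. Hence $(1-e^{-\mu/\Gamma})t\le\|T_\mu(\bz)-\bz\|\le\|\bQ\bu-\bv\|$.
\end{proof}

The next proposition is the central step. It continues the central path, together with a local inverse of $T_\mu-\bI$, to a complex half-plane.

\begin{proposition}\label{prop:cont}
Let $F$ be a log-power barrier. There are positive integers $k,K_0,\sigma_0,M$ with the following properties. The function \eqref{eq:mu} extends holomorphically to $\re w>\sigma_0$, with $0<|\mu(w)|\le e^{-\re w}$. On the set
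\[
\{(\bd,w):\re w>\sigma_0,\ \|\bd\|<2|\mu(w)|^{K_0}\}
\]
there is a holomorphic map $\Xi$ with $\|\Xi\|\le M$. At real points of this set, $\Xi$ is real and
\[
T_{\mu(w)}(\Xi(\bd,w))=\Xi(\bd,w)+\bd.
\]
\end{proposition}

Appendix~\ref{app:cont} contains the proof. The iterates \eqref{eq:inner} lag behind the central path, since they take one step per barrier parameter. We now show that the lag is itself holomorphic, up to an exponentially small error. The argument uses Cauchy estimates on shrinking domains in the manner of \citet{Neishtadt}.

\begin{proposition}\label{prop:curve}
Let $k,K_0,M$ be as in Proposition~\ref{prop:cont}, let $K=K_0+4$, and fix a sufficiently large integer $\sigma$. For all large $N$ there is a holomorphic map $Z$ on $\re w>\sigma$ with $\|Z\|\le M$ such that
\begin{align}
\|Z(w)-\bz_{\mu(w)}\|&\le\mu(w)^3&&\text{for all real }w>\sigma,\label{eq:close}\\
\|\bz_i-Z(w_i)\|&\le e^{-9N}&&\text{for all iterates \eqref{eq:inner} with }w_i\ge\sigma+2.\label{eq:track}
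\end{align}
\end{proposition}
\begin{proof}
Take $\Gamma$ from Proposition~\ref{prop:contr} for $R=2M+1$. Choose $\sigma>\sigma_0+1$ so large that $\log_k\sigma\ge1$ and that $\delta=e^{1-\sigma}$ satisfies $2M^2\delta\le e^{-10}$ and $10\Gamma\delta\le1$. For $0\le j\le N$, let $\Omega_j=\{\re w>\sigma-1+j/N\}$ and let $\|\cdot\|_j$ be the supremum norm on $\Omega_j$. On these sets $|\mu(w)|\le\delta$.

Put $w^+=w+\mu(w)^K/N$ and $\mathsf{D}f(w)=f(w^+)-f(w)$. For $w\in\Omega_{j+1}$, the segment $[w,w^+]$ stays at distance at least $1/(2N)$ from the boundary of $\Omega_j$. Thus Cauchy's estimate gives, for $f$ holomorphic on $\Omega_j$,
\begin{equation}\label{eq:D}
\|\mathsf{D}f(w)\|\le2|\mu(w)|^K\|f\|_j\qquad(w\in\Omega_{j+1}).
\end{equation}
It also shows that $\Xi(\cdot,w)$ has Lipschitz constant $M|\mu(w)|^{-K_0}$ on $\|\bd\|\le|\mu(w)|^{K_0}$. Define
\[
Z_0(w)=\Xi(\bzero,w),\qquad Z_{j+1}(w)=\Xi(\mathsf{D}Z_j(w),w)\quad(w\in\Omega_{j+1}).
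\]
By induction and \eqref{eq:D}, $\|\mathsf{D}Z_j(w)\|\le2M|\mu(w)|^K\le|\mu(w)|^{K_0}$. So each $Z_j$ is well defined, holomorphic, bounded by $M$ and real on the real axis. Moreover,
\[
\|Z_{j+1}(w)-Z_0(w)\|\le2M^2|\mu(w)|^4\le e^{-10}|\mu(w)|^3,
\]
and for $j\ge1$,
\[
\|Z_{j+1}-Z_j\|_{j+1}\le2M\delta^4\|Z_j-Z_{j-1}\|_j\le e^{-10}\|Z_j-Z_{j-1}\|_j.
\]
Take $Z=Z_N$. For real $w$ we have $Z_0(w)=\bz_{\mu(w)}$, which proves \eqref{eq:close}. We also have $\|Z_N-Z_{N-1}\|_N\le e^{-10N}$ and $T_{\mu(w)}(Z_N(w))=Z_N(w)+\mathsf{D}Z_{N-1}(w)$. Therefore
\[
\|T_{\mu(w)}(Z(w))-Z(w^+)\|\le2e^{-10N}\qquad(w>\sigma).
\]

Let $e_i=\|\bz_i-Z(w_i)\|$. Then $e_0\le M$ and $e_{i+1}\le e_i+2e^{-10N}$. The loop has $\cO(N)$ steps, so $\|\bz_i\|\le2M+1$ for large $N$. Proposition~\ref{prop:contr} now gives $e_{i+1}\le e^{-\mu(w_i)/\Gamma}e_i+2e^{-10N}$. If $w_i\ge\sigma+2$, then $N\le\sum_{l<i}\mu(w_l)^K\le\delta\sum_{l<i}\mu(w_l)$. Hence $e_i\le(M+2i)e^{-10N}\le e^{-9N}$ for large $N$.
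\end{proof}

The last ingredient is a classical form of rational interpolation \citep{Walsh}.

\begin{proposition}\label{prop:extra}
Let $\Lambda\ge8$. The weights \eqref{eq:weights} satisfy $\sum_j|\alpha_j|\le e^{6N}$. If $f$ is holomorphic on $\re t>0$ and $\|f\|\le M$, then
\[
\Big\|f(\Lambda)-\sum_{j=0}^N\alpha_jf(t_j)\Big\|\le Me^{-4N/\Lambda}.
\]
\end{proposition}
\begin{proof}
The increments of $w_i$ are at most $1/(2N)$. So $t_j\in[2,4]$ and $|t_j-t_l|\ge|j-l|/(2N)$, which gives
\[
\sum_j\frac1{|\Pi'(t_j)|}=\sum_j2t_j\prod_{l\ne j}\frac{t_j+t_l}{|t_j-t_l|}\le\sum_j\frac{8(16N)^N}{j!\,(N-j)!}\le8(32e)^N.
\]
Since $0<\Pi(\Lambda)<1$ and $2\Lambda/(\Lambda^2-t_j^2)\le1/3$, the first claim follows.

The function $2\Lambda f(t)/\big((\Lambda^2-t^2)\Pi(t)\big)$ has residue $-f(\Lambda)/\Pi(\Lambda)$ at $\Lambda$ and residue $\alpha_jf(t_j)/\Pi(\Lambda)$ at $t_j$. It is $\cO(|t|^{-2})$ at infinity. Integrate it over vertical lines tending to the imaginary axis, where $|\Pi|=1$. The sum of the residues then has norm at most $\frac{M}{2\pi}\int_{\mathbb{R}}\frac{2\Lambda}{\Lambda^2+y^2}\,dy=M$. Finally, $\Pi(\Lambda)\le\exp(-2\sum_jt_j/\Lambda)\le e^{-4N/\Lambda}$.
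\end{proof}

These propositions yield our main result.

\begin{theorem}\label{thm:main}
Fix any instance of \eqref{eq:PD} with a log-power barrier. The safeguarded Algorithm~\ref{alg} returns an $\epsilon$-solution after one factorization and $\cO(\log^2(1/\epsilon))$ ADMM iterations. For an arbitrary barrier it needs $\cO(\epsilon^{-1}\log(1/\epsilon))$ iterations.
\end{theorem}
\begin{proof}
The safeguard sequence is bounded uniformly in $\epsilon$ by nonexpansiveness. Proposition~\ref{prop:contr} and \eqref{eq:res} then give the second claim. It therefore suffices to prove the first claim for small $\epsilon$.

Take the triple of Proposition~\ref{prop:curve}, which does not depend on $\epsilon$. Put $\mu=\mu(L)$, so that $e^{-2L}\le\mu<\epsilon$. Apply Proposition~\ref{prop:extra} to $f(t)=Z(\sigma+t)$. With \eqref{eq:close}, \eqref{eq:track} and $N=2L^2$, we obtain
\[
\|\hat\bz-\bz_\mu\|\le e^{6N}e^{-9N}+Me^{-8L}+\mu^3\le2\mu^3
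\]
for small $\epsilon$. By \eqref{eq:res}, the $\mu$-pair of $\hat\bz$ satisfies \eqref{eq:stop}. So the outer loop stops at this triple or earlier. It visits a bounded number of triples, and each costs $\cO(N)$ iterations.
\end{proof}

Suppose that (P) and (D) have complementary optimal solutions. Scaling them gives a feasible point $(\bu^*,\bv^*)$ of the embedding with $\tau^*>0$ and $\theta^*=0$. Skew-symmetry gives $\bx_\mu^T\bs^*+\bs_\mu^T\bx^*=\nu\mu$, so $\tau_\mu=\mu/\kappa_\mu\ge\tau^*/\nu$. By \eqref{eq:res}, for small $\epsilon$ an $\epsilon$-solution is within $\cO(\mu)$ of the central pair. Dividing it by $\tau$ gives points of the original cones whose primal residual, dual residual and duality gap are $\cO(\epsilon)$.

Table~\ref{tab} compares the bounds. Beyond the ADMM iterations, the weights cost $\cO(L^4)$ scalar operations. The weights can be exponentially large in $N$, so an implementation would need extended precision.

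\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c}
\hline
Method & Problem & Iterations\\\hline
ABIP \citep{Deng} & Conic & $\cO(\epsilon^{-1}\log(1/\epsilon))$\\
Halpern iteration \citep{Lieder} & Conic & $\cO(1/\epsilon)$\\
TriLog-PDHG \citep{DY} & Semidefinite, strictly complementary & $\cO(\log(1/\epsilon))$\\
Theorem~\ref{thm:main} & Conic, log-power barrier & $\cO(\log^2(1/\epsilon))$\\
Theorem~\ref{thm:def} & Conic, definable barrier & $(\log(1/\epsilon))^{\cO(1)}$\\\hline
\end{tabular}
\caption{Iteration bounds on a fixed instance, each in the accuracy measure of its source.}\label{tab}
\end{table}

\subsection{A lower bound for the original double loop}
Consider minimizing $x_1$ subject to $x_3=-1$ over the exponential cone, with the barrier \eqref{eq:expbar}. The unique solution is $(0,0,-1)$, and $(1,0,0)$ is a complementary dual slack.

\begin{proposition}\label{prop:lower}
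On this instance, the central path satisfies $x_2\sim c/\log(1/\mu)$ as $\mu\to0$. Run \eqref{eq:admm} with $\mu=\phi^j$ in the $j$-th inner loop, where $\phi\in(0,1)$, and start each loop at the last iterate of the previous one. Suppose that each loop ends with $\|\bQ\bu-\bv\|\le\mu^{3/2}$. Then reaching $\mu<\epsilon$ takes $\Omega(\epsilon^{-\gamma})$ iterations for every $\gamma<1/2$.
\end{proposition}
\begin{proof}
The path is bounded and definable, so it converges (see Appendix~\ref{app:germs}). By the remark after Theorem~\ref{thm:main}, $\tau\to\bar\tau>0$ and $(x_1,x_2,x_3)\to(0,0,-\bar\tau)$. The linear equations give $s_1\to\bar\tau$ and $s_2=\cO(\mu)$. With $g=x_2\log(x_1/x_2)-x_3$, the equation $\bs=-\mu\nabla F(\bx)$ gives
\[
x_1s_1/\mu=1+x_2/g,\qquad x_2s_2/\mu=2+(x_3-x_2)/g.
\]
The second identity yields $g\to\bar\tau/2$, and then the first yields $x_1\sim\mu/\bar\tau$. Since $x_2\log(x_2/x_1)=-g-x_3\to\bar\tau/2$, we get $x_2\sim\bar\tau/(2\log(1/\mu))$.

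The $\mu$-pair and the $\mu'$-pair of the same $\bz$ satisfy $\Delta\bu=\Delta\bv$. By \eqref{eq:T},
\[
\|T_\mu(\bz)-T_{\mu'}(\bz)\|^2=\|\Delta\bu\|^2=\Delta\bx^T\Delta\bs\le\nu(\mu+\mu').
\]
Together with the stopping rule and nonexpansiveness, this shows that each step of the loop with parameter $\mu$ moves $\bz$ by $\cO(\sqrt\mu)$. By \eqref{eq:res}, for small $\mu$ this loop ends within $\cO(\sqrt\mu)$ of $\bz_\mu$. Fix $\eta\in(0,1)$ with $\eta>2\gamma$. Between $\mu\asymp\epsilon^\eta$ and $\mu\asymp\epsilon$, the coordinate $x_2-s_2$ of $\bz$ must move by $\Omega(1/L)$, in steps of length $\cO(\epsilon^{\eta/2})$.
\end{proof}

\section{ABIP for definable barriers}\label{sec:def}
The structure $\Ranexp$ is the real field with the exponential function and all analytic functions restricted to compact boxes \citep{DMM}. Its definable functions include the log-power functions and are closed under composition, differentiation, implicit definition and convex conjugation. They also include terms such as $e^{-1/\mu}$, to which the continuation argument for Proposition~\ref{prop:cont} does not apply. We therefore extrapolate in several stages. Each stage divides the number of correct digits by a constant, as in the chain-of-discs method analyzed by \citet{Trefethen}. We will show that $\cO(\log L)$ stages suffice.

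We parametrize the path by $a=\log(1/\mu)$. A \emph{chain} is a sequence of intervals $I_j=[a_j-r_j,a_j]\subset[0,L]$, $j=0,\dots,\ell$, with $\ell\ge1$ and
\[
a_0=L,\qquad a_{j+1}=a_j-r_j,\qquad r_0=2^{-t}L,\qquad r_{j+1}/r_j\in\{1/2,1,2\},
\]
where $t\ge0$ is an integer. Its \emph{size} is $\max\{t,\ell\}$. Put $d_j=3\cdot5^jL$.

Given a chain, take $d_{\ell-1}+1$ equispaced points $a$ in $I_\ell$, including its endpoints. At each of them, compute a sample by $d_\ell^4$ iterations of $T_{e^{-a}}$ from $\bzero$. Let $\pi_{\ell-1}$ be the polynomial that interpolates the samples. For $j=\ell-2,\dots,0$, let $\pi_j$ interpolate $\pi_{j+1}$ at $d_j+1$ equispaced points of $I_{j+1}$. Finally, test \eqref{eq:stop} on the $e^{-L}$-pair of $\pi_0(L)$. As before, this vector is a linear combination of ADMM iterates with weights that do not depend on the data.

\begin{theorem}\label{thm:def}
Fix any instance of \eqref{eq:PD} whose barrier is definable in $\Ranexp$. Try all chains in order of increasing size, with the safeguard of Section~\ref{sec:main}. This yields an $\epsilon$-solution after one factorization and $\cO(\log^C(1/\epsilon))$ ADMM iterations, where $C$ depends on the instance.
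\end{theorem}

Appendix~\ref{app:def} contains the proof.

\section{Conclusion}
With a different schedule and extrapolation, the ADMM step of ABIP solves each conic program with a log-power barrier in $\cO(\log^2(1/\epsilon))$ iterations. A polylogarithmic bound holds for all barriers definable in $\Ranexp$. We do not know whether the exponent two is optimal for exponential cones, or whether the exponent in Theorem~\ref{thm:def} can be made independent of the instance. Effective constants and a finite-precision version also remain open.

\appendix
\section{Facts about definable germs}\label{app:germs}
Let $\cH$ be the set of germs at $+\infty$ of functions of one variable $a$ that are definable in $\Ranexp$. It is a field closed under differentiation, and each of its elements is eventually analytic and monotone \citep{DMM}. A germ is \emph{small} if it tends to $0$ and \emph{large} if it tends to $+\infty$. We use three results of \citet{KS}.

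\begin{itemize}
\item[(H1)] (Section~2.) There is a multiplicative group of positive germs in $\cH$, called \emph{monomials}, which contains $a$ and all $\log_ka$. Every monomial other than $1$ is small or large. Every nonzero $f\in\cH$ has the form
\begin{equation}\label{eq:rep}
f=\fm_0P(\fm_1,\dots,\fm_q),
\end{equation}
where the $\fm_i$ are monomials, $\fm_1,\dots,\fm_q$ are small, and $P$ is a convergent real power series with $P(0)\ne0$. Collecting equal monomials gives an expansion that depends only on $f$. The group of monomials equals $\exp(\cU)$, where $\cU$ is the real vector space of germs whose expansions contain only large monomials.

\item[(H2)] (Section~2 and Application~1.3.) Each germ has an exponential height $\eh(f)\in\mathbb{Z}\cup\{-\infty\}$. Each large germ has a level, the integer $\lambda$ with $\log_{j+\lambda}f\sim\log_ja$ for large $j$. The two agree on positive elements of $\cU$. The set $\cH_0=\{f:\eh(f)\le0\}$ is a field that contains $\mathbb{R}$ and is closed under differentiation. If $f$ is large with compositional inverse $f^{-1}$, then for all $g\in\cH$,
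\[
\eh(g\circ f^{-1})\le\max\{\eh(g)+\eh(f)-2\lev(f),\ \eh(f)-\lev(f)\}.
\]

\item[(H3)] (Corollary~1.6.) A large $f\in\cH_0$ with $f=o(a^2)$ extends to an injective holomorphic function on a right half-plane. The extension has no zeros, and $\im f(a)$ has the sign of $\im a$.
\end{itemize}

By (H2), every $g\in\cU$ with $g=\cO(a)$ lies in $\cH_0$, and every $g\in\cU$ with $g\ge a$ has $g^{-1}\in\cH_0$. In particular, $\psi_k^{-1}$ lies in $\cH_0$ and has level $0$. Applying (H2) with $f=\psi_k^{-1}$ shows that $g\circ\psi_k\in\cH_0$ for all $g\in\cH_0$.

\section{Proof of Proposition~\ref{prop:cont}}\label{app:cont}
We regard functions of $\mu$ as germs in $a=\log(1/\mu)$.

\medskip\noindent\textit{Step 1: a field without flat elements.}
Call a germ \emph{moderate} if it is $\cO(e^{Ca})$ for some $C$, and \emph{flat} if it is $\cO(e^{-Ca})$ for all $C$. Call a monomial \emph{tempered} if it and its reciprocal are moderate. A moderate monomial is tempered or flat. Let $\cR$ be the ring of germs \eqref{eq:rep} in which all monomials are tempered and $P(0)=0$ is allowed. It contains $\mathbb{R}$ and $\mu$. This is a version of the residue field of Kuhlmann and Kuhlmann studied by \citet{Wilkie}; we verify the properties that we need.

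A nonzero element of $\cR$ can be rewritten with tempered monomials and $P(0)\ne0$, as in \citet[Lemma~2.3]{KS}. To do so, group the terms of $P$ that yield the same monomial, and delete the groups whose coefficients sum to zero. By Dickson's lemma, what remains is a finite sum $\sum_\gamma X^\gamma P_\gamma(X)$ over the minimal exponents of its support. Factor out the largest $\fm^\gamma$, and adjoin the small quotients as new variables. It follows that $\cR$ is a field whose nonzero elements are moderate and not flat. It has three further properties.

(R1) \emph{Every moderate $f\in\cH$ differs from an element of $\cR$ by a flat germ.} If $\fm_0$ in \eqref{eq:rep} is flat, then so is $f$. Otherwise replace each flat $\fm_i$ by zero.

(R2) \emph{If $\lambda\in\cH$ is algebraic over $\cR$, then $\lambda\in\cR$.} All elements of the field $\cR[\lambda]$ are moderate, being roots of monic polynomials with moderate coefficients. So this field has no nonzero flat element, and (R1) gives the claim.

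(R3) \emph{If $0<f\in\cR$, then $\log f\in\cR$ and $f^\alpha\in\cR$.} The series $\log P$ and $P^\alpha$ converge, and $\fm_0^\alpha$ is a tempered monomial. The germ $\log\fm_0$ is $\cO(a)$ and lies in $\cU$. Its expansion has no flat monomials, so the truncation in (R1) leaves it unchanged.

\medskip\noindent\textit{Step 2: the central path lies in $\cR$.}
Suppose that $\hat\bx$ has entries in $\cR$ and values in $\intr\cK$. Then $g(\hat\bx)\in\cR$ for every log-power function $g$, by induction on its construction. Indeed, if $\bM(\hat\bx)$ has entries in $\cR$, then its eigenvalues lie in $\cR$ by (R2). Its logarithm and powers are Hermite interpolation polynomials in $\bM(\hat\bx)$, whose coefficients lie in $\cR$ by (R3). The same formula shows that log-power functions are definable.

By Proposition~\ref{prop:path}, $\bu_\mu$ is definable and bounded. By (R1), there is $\hat\bu$ with entries in $\cR$ such that $\hat\bu-\bu_\mu$ is flat. Since $\nabla^2F(\bx_\mu)\preceq C\mu^{-2}\bI$, self-concordance shows that $\hat\bx\in\intr\cK$ and that $\nabla F(\hat\bx)-\nabla F(\bx_\mu)$ is flat. So $\bQ\hat\bu+\nabla B_\mu(\hat\bu)$ is flat. Its entries lie in $\cR$, hence it vanishes, and uniqueness gives $\hat\bu=\bu_\mu$. The entries of $\nabla^2F$ are log-power functions, so the entries of $\bJ_\mu^{-1}$ also lie in $\cR$.

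\medskip\noindent\textit{Step 3: continuation to a half-plane.}
The substitution $a=\psi_k(w)$ plays the role of the standard domains of Ilyashenko; compare \citet{GKS}. Let $\fm=e^{-g}$ be a small tempered monomial. We claim that, for all large $k$, $\fm\circ\psi_k$ extends without zeros to a right half-plane, where
\begin{equation}\label{eq:mono}
|\fm(\psi_k(w))|\le\fm(\psi_k(\re w)).
\end{equation}
Write $g=\lambda a+g_0$ with $\lambda\ge0$ and $g_0=o(a)$. The germ $h(w)=g(\psi_k(w))-\lambda w$ lies in $\cH_0$ and is $o(w)$. It is large if $\lambda=0$. If $\lambda>0$, note that $g_0=o(a/\log_ka)$ for large $k$, because $a/|g_0|$ has a level unless $g_0=0$. Then $h\sim\lambda w/\log_kw$ is again large.

Thus $1/h'\in\cH_0$ is large. It is $o(w^2)$, since otherwise $h$ would be bounded. By (H3), $h'$ and hence $h$ extend to a half-plane, and $\im h'(w)\cdot\im w\le0$ there. Since $\partial_y\re h(x+iy)=-\im h'(x+iy)$, we get $\re h(w)\ge h(\re w)$. This proves \eqref{eq:mono}. The case $\fm=e^{-a}$ gives $0<|\mu(w)|\le e^{-\re w}$.

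Now let $0\ne f\in\cR$ be written as in \eqref{eq:rep}, with $P(0)\ne0$. Apply \eqref{eq:mono} to $\fm_1,\dots,\fm_q$ and to $\mu^C\fm_0^{\pm1}$, which are small for large $C$. After increasing $C$, we find that $f\circ\psi_k$ extends to a half-plane with
\begin{equation}\label{eq:two}
|\mu(w)|^C\le|f(\psi_k(w))|\le|\mu(w)|^{-C}.
\end{equation}
If $f$ is bounded, then $\fm_0$ is small or equal to $1$, so the extension is bounded too. In particular, the central path has a bounded extension $\bu(w)$.

Steps~4 and~5 apply \eqref{eq:two} to finitely many germs, none of which depends on $k$. We fix one $k$ that serves for all of them, and increase $\sigma_0$ and the integer $C$ as needed.

\medskip\noindent\textit{Step 4: continuation of the barrier near the path.}
Call a function $g$ on $\intr\cK$ \emph{continuable} if, for some $C\ge2$ and $\sigma_0$, there is a holomorphic function $g(\bh,w)$ on the tube
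\[
\{(\bh,w):\re w>\sigma_0,\ \|\bh\|<|\mu(w)|^C\}
\]
that is bounded by $|\mu(w)|^{-C}$ and equals $g(\bx_{\mu(w)}+\bh)$ at real points. For large $\sigma_0$, these real arguments lie in $\intr\cK$ by Proposition~\ref{prop:path}. We show that all log-power functions are continuable. Affine functions are continuable by Step~3, and sums and products preserve the property.

Let $\bM$ be a matrix as in the definition of log-power functions, with continuable entries. By Step~2, the distinct eigenvalues $\lambda_i$ of $\bM(\bx_\mu)$, their differences, their logarithms and their powers lie in $\cR$. By the identity theorem for the characteristic polynomial, the extensions $\lambda_i(w)$ are the eigenvalues of $\bM(\bzero,w)$. By \eqref{eq:two}, there is $C_1$ such that $|\lambda_i(w)|$ and $|\lambda_i(w)-\lambda_j(w)|$, $i\ne j$, are at least $3|\mu(w)|^{C_1}$.

Let $\gamma_i$ be the circle of radius $|\mu(w)|^{C_1}$ about $\lambda_i(w)$. By Cramer's rule, $\|(\zeta\bI-\bM(\bzero,w))^{-1}\|\le|\mu(w)|^{-C_2}$ on these circles for some $C_2$. By the Schwarz lemma, $\|\bM(\bh,w)-\bM(\bzero,w)\|\le|\mu(w)|^{C_2}/2$ on a thinner tube. On that tube define
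\[
\log\bM(\bh,w)=\sum_i\frac1{2\pi\mathrm{i}}\oint_{\gamma_i}\Big(\log\lambda_i(w)+\operatorname{Log}\frac{\zeta}{\lambda_i(w)}\Big)\big(\zeta\bI-\bM(\bh,w)\big)^{-1}d\zeta.
\]
Here $\log\lambda_i(w)$ is the extension of the germ $\log\lambda_i$, and $\operatorname{Log}$ is the principal branch. The contours can be held fixed locally, so the result is holomorphic. It is bounded by a power of $1/|\mu(w)|$. At real points the circles lie in the right half-plane and enclose the whole spectrum, so the result is the principal matrix logarithm. Powers are treated in the same way, with the factor $\lambda_i(w)^\alpha(\zeta/\lambda_i(w))^\alpha$. Hence $\nabla F$ is continuable.

\medskip\noindent\textit{Step 5: inversion.}
Put $\delta=|\mu(w)|^C$, where $C$ is large and $\delta\le1/16$. By Step~4, the map
\[
E(\bh,w)=-(\bI+\bQ)^{-1}\big[\bQ(\bu(w)+\bh)+\nabla B_{\mu(w)}(\bu(w)+\bh)\big]
\]
extends holomorphically to $\|\bh\|<\delta$, with $\|E\|\le1/\delta$. Let $\mathbf{G}(w)=\partial_{\bh}E(\bzero,w)$. For real $w$ we have $E(\bzero,w)=\bzero$ and $\mathbf{G}(w)^{-1}=-\bJ_{\mu(w)}^{-1}(\bI+\bQ)$. Both identities persist on the half-plane by the identity theorem. By \eqref{eq:two}, we may assume $\|\mathbf{G}(w)^{-1}\|\le1/\delta$.

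Cauchy's estimate and the Schwarz lemma give $\|\partial_{\bh}E(\bh,w)-\mathbf{G}(w)\|\le8\delta^{-3}\|\bh\|$ for $\|\bh\|\le\delta/2$. Let $\|\bd\|<2\delta^7$. On the ball $\|\bh\|\le\delta^5$, the map
\[
\bh\mapsto\bh-\mathbf{G}(w)^{-1}\big(E(\bh,w)-\bd\big)
\]
has Lipschitz constant at most $8\delta\le1/2$, and its value at $\bzero$ has norm at most $\delta^5/2$. It therefore has a fixed point $\bh(\bd,w)$ in this ball. The fixed point is a uniform limit of iterates from $\bzero$, so it is holomorphic in $(\bd,w)$ and real at real points. Set $K_0=7C$ and
\[
\Xi(\bd,w)=(\bI-\bQ)\big(\bu(w)+\bh(\bd,w)\big)-(\bI+\bQ)\bd.
\]
This map is bounded. At real points, the equation $E=\bd$ says that $\bu=\bu(w)+\bh$ and $\bv=\bQ\bu+(\bI+\bQ)\bd$ form a $\mu(w)$-pair. Since $\Xi=\bu-\bv$, \eqref{eq:T} gives $T_{\mu(w)}(\Xi)=\Xi+\bd$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:def}}\label{app:def}
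Because of the safeguard, we may assume that $L$ is large. There are at most $(S+1)3^{S+1}$ chains of size at most $S$, and each costs $\cO(d_S^5)$ iterations. So it suffices to find a successful chain of size $\cO(\log L)$.

The map $f(a)=\bz_{e^{-a}}$ is bounded and definable. By (H1), for large $a$ it is a vector $P$ of convergent power series in finitely many monomials $e^{-g}$, with $0<g\in\cU$. Call $g$ \emph{slow} if $g\le a$, \emph{intermediate} if $a<g\le e^a$, and \emph{fast} if $g>e^a$.

\medskip\noindent\textit{Step 1: discs of analyticity.}
There is $c_0>0$ with the following property for all large $a$. Each slow $g$ extends to the disc $|\zeta-a|\le c_0a$, each intermediate $g$ extends to the disc $|\zeta-a|\le c_0g(a)/g'(a)$, and $\re g(\zeta)\ge g(a)/2$ on the respective disc.

Indeed, a slow $g$ is injective and has no zeros on $|\zeta-a|<a/2$, by (H3). Koebe's one-quarter theorem gives $ag'(a)\le8g(a)$, and the growth theorem for univalent functions gives the claim. For an intermediate $g$, (H3) shows that $g^{-1}$ is injective on the disc of radius $g(a)/2$ about $g(a)$. By the one-quarter theorem, the image contains the disc of radius $g(a)/(8g'(a))$ about $a$. The inverse map is the required extension.

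\medskip\noindent\textit{Step 2: construction of the chain.}
List the intermediate germs as $g_1\le\dots\le g_p$, and put $g_0(a)=a$ and $\rho_i=g_i/g_i'$. Since $\log a\le\log g_i\le a$, l'H\^opital's rule gives $1/2\le\rho_i\le2a$ and $|\rho_i'|\le2$ for large $a$. Fix $c_1=\min\{c_0/60,1/12\}$ and $C_1=12(p+1)/c_1$. Define $e_0=1$, $e_{i+1}=2C_1e_i+2$, and
\[
b_i=\min_{0\le l\le i}g_l^{-1}(L^{e_l}),\qquad R(a)=\min_{0\le i\le p}\max\{\rho_i(a),\,a-b_i\}.
\]
Then $L=b_0\ge\dots\ge b_p$. On $[\log L,L]$, the function $R$ is $2$-Lipschitz and $1/2\le R(a)\le a$.

Starting from $a_0=L$, let $r_j$ be the number of the form $2^{-t}L$, $t\in\mathbb{Z}$, in $(c_1R(a_j)/2,\,c_1R(a_j)]$. Stop at the first $\ell$ with $e^{a_\ell}\le d_\ell^2$. The Lipschitz bound gives $r_{j+1}/r_j\in\{1/2,1,2\}$. For $j<\ell$ we have $a_j>2\log L$ and $I_j\cup I_{j+1}\subset[3a_j/4,a_j]$. So the intervals form a chain inside $[\log L,L]$.

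Each interval contributes at least $c_1/4$ to $\int da/R(a)$. Since $1/\rho_l=(\log g_l)'$ and $g_l(b_l)\le L^{e_l}$, splitting the integral at $b_l$ gives
\[
\int_{a_j}^L\frac{da}{\max\{\rho_l(a),a-b_l\}}\le
\begin{cases}2\log L,&a_j>b_l,\\(2+e_l)\log L,&a_j\le b_l.\end{cases}
\]
Let $i(j)$ be the largest $i$ with $a_j\le b_i$. Summing over $l$, we obtain
\begin{equation}\label{eq:count}
j\le C_1e_{i(j)}\log L,\qquad\text{and hence}\qquad2d_{j+1}\le L^{e_{i(j)+1}}.
\end{equation}
Since also $r_0\ge c_1/4$, the chain has size $\cO(\log L)$.

\medskip\noindent\textit{Step 3: a holomorphic approximation at each stage.}
Fix $j<\ell$. We claim that, for each $g$, either its disc from Step~1 contains $|\zeta-a_j|\le60r_j$, or $g\ge2d_{j+1}$ on $I_j\cup I_{j+1}$.

Slow germs satisfy the first alternative. Fast germs satisfy the second, because $e^{3a_j/4}>d_j^{3/2}\ge2d_{j+1}$. An intermediate $g_l$ satisfies the first if $R(a_j)\le\rho_l(a_j)$. Otherwise $R(a_j)\le a_j-b_l$. In that case $I_j\cup I_{j+1}$ lies to the right of $b_l$, and $b_l<b_{i(j)}$. Thus $b_l=g_{l'}^{-1}(L^{e_{l'}})$ for some $l'$ with $i(j)<l'\le l$. By \eqref{eq:count}, $g_l\ge g_{l'}\ge L^{e_{l'}}\ge2d_{j+1}$ on both intervals. This proves the claim.

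In $P$, replace by zero every $e^{-g}$ that satisfies the second alternative. The resulting map $\tilde f$ is holomorphic near the disc $|\zeta-a_j|\le30r_j$, where it is bounded by a constant $M$ independent of $j$ and $L$. Since $P$ is Lipschitz near the origin, $\|f-\tilde f\|\le e^{-d_{j+1}}$ on $I_j\cup I_{j+1}$.

\medskip\noindent\textit{Step 4: propagation of the error.}
On $I_\ell$ we have $e^{-a}\ge d_\ell^{-2}$. By Proposition~\ref{prop:contr}, each sample has error at most $C\exp(-d_\ell^2/\Gamma)\le e^{-d_\ell}$.

Suppose that the values interpolated by $\pi_j$ are within $e^{-d_{j+1}}$ of $f$, and write $d=d_j$. On $I_j$, the absolute values of the Lagrange polynomials sum to at most
\[
\sum_{l=0}^d\frac{(3d)^d}{l!\,(d-l)!}\le(6e)^d\le e^{3d}.
\]
The nodes are within $3r_j$ of every point of $I_j$, and at least $27r_j$ from the circle $|\zeta-a_j|=30r_j$. So Hermite's integral formula bounds the interpolation error of $\tilde f$ on $I_j$ by $M9^{-d}$. Therefore
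\[
\|\pi_j-f\|\le M9^{-d}+(2e^{3d}+1)e^{-5d}\le e^{-d_j}\qquad\text{on }I_j.
\]
By downward induction, $\|\pi_0(L)-f(L)\|\le e^{-3L}$. By \eqref{eq:res}, the $e^{-L}$-pair of $\pi_0(L)$ satisfies \eqref{eq:stop}. \hfill$\square$

\end{document}
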